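# Fees Cannot Make All No-Regret Learners Take Turns: The Price of Fairness in the Santa Fe Bar Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which long-run outcomes of a finite game can be enforced by fees, when the players are known only to have no regret. Fees must be bounded, but they may be personalized and history-dependent. The horizon is infinite, and players need not respond to signals. It is shown that a distribution of play can be enforced if and only if it is a product distribution.

The negative half rests on a new full-information algorithm with regret $O(\sqrt T\ln^3T)$. Against every bounded payoff sequence, if the average of its mixed strategies converges, then the strategies themselves converge in logarithmic density. The underlying inequality has the best possible constant.

In the Santa Fe bar problem, it follows that the best welfare that can be guaranteed together with equal limiting attendance rates is exactly that of the best symmetric mixed strategy. With $N$ agents and capacity proportional to $N$, guaranteeing everyone any fixed positive share of the nights costs at least order $\sqrt{N\ln N}$ per night.

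## 1. Introduction

In Arthur's Santa Fe bar problem (SFBP) [2], $N$ agents repeatedly choose between staying home and visiting a bar, which is pleasant only when at most $c$ of them come. Farago, Greenwald, and Hall [5] observed a conflict in this game. Pure equilibria fill the bar, but shut some agents out forever. The symmetric equilibrium treats everyone alike, but wastes the bar. They proposed to resolve the conflict by charging entry fees and redistributing the proceeds, and they supported the proposal with simulations.

The ideal outcome is for the agents to take turns. Can fees bring it about? It would seem so, since a designer can always make the scheduled action dominant. But a learner who has been rewarded for following a schedule is ahead of every fixed action. She can then ignore the schedule for a long time without regret.

We show that no cleverer scheme escapes this difficulty. There is a learner whose lead over the fixed actions compounds whenever she is moved back and forth. Bounded payoffs keep that lead below order $T$, so it can double only order $\ln T$ times. If her attendance rate settles down, she must therefore be tossing nearly the same coin on most nights, counted logarithmically. Agents who toss independent coins do not take turns.

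### 1.1 Economic Implications

Our main result is that bounded fees can enforce a distribution of play against all no-regret learners exactly when it is a product distribution (Corollary 7.3). For SFBP, this gives the exact cost of equal attendance for every $N$ and $c$ (Theorem 8.3). Fairness here concerns access to the bar, as opposed to monetary compensation for exclusion.

The closest earlier work concerns steering. Zhang et al. [13] steer no-regret learners to pure equilibria by payments, and to correlated equilibria by payments and advice. They also exhibit a game in which, without advice, nonnegative payments of vanishing average cannot produce the optimal mixed equilibrium. Zhang, Lin, Chen, and Sandholm [14] treat unknown payoffs, and identify negative regret as an obstacle when signals are absent. The positive results on correlation in both papers assume no regret *conditional on each signal*. We drop that assumption, allow payments that do not vanish, and characterize what remains possible in every finite game.

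### 1.2 Game-Theoretic Implications

No regret implies only that play approaches the coarse correlated equilibria. Under our algorithms, if the players' action frequencies converge, then the limit is a Nash equilibrium, and the daily strategies converge to it in logarithmic density (Corollary 6.5).

In two-player games, limits of frequencies are known to be Nash equilibria under fictitious play, even though actual play may stay correlated [7]. Viossat and Zapechelnyuk [12] link a class of no-regret dynamics to fictitious play. Regret testing converges in self-play in generic games [8]. We do not claim that frequencies always converge. What is new is a guarantee for a single no-regret learner against an arbitrary environment, which may include a designer trying to correlate her with others.

### 1.3 Computer Science Implications

Many standard algorithms keep oscillating while their averages converge [10]. Theorem 4.3 bounds the first kind of motion by the second, and Theorem 5.1 shows that no algorithm has a better constant. The infinite horizon matters: for horizon-dependent algorithms, all learners without swap regret offer an opponent the same asymptotic menu of outcomes [3].

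Our algorithms use the orthogonality condition of Blackwell [4], in the potential form of Hart and Mas-Colell [9]. That movement can generate negative regret was shown for optimistic learning in bimatrix games by Anagnostides et al. [1]. The new ingredient is a logarithmic potential that adapts to the learner's own history.

## 2. Formalization

A learner has $m\ge2$ actions. An *algorithm* maps past payoff vectors $u_1,\dots,u_{t-1}\in\mathbb R^m$ to a mixed strategy $x_t$. A bar denotes a running average, as in $\bar x_t=\frac1t\sum_{r\le t}x_r$. The norm $\|\cdot\|$ is the $\ell_1$ norm.

**Definition 2.1** An algorithm has *no regret* iff for each bound $U$ there is a function $R(T)=o(T)$ such that
$$\sum_{t\le T}\big(u_t(b)-\langle x_t,u_t\rangle\big)\le R(T)$$
for all $b$, all $T$, and all payoff sequences bounded by $U$. It has *no internal regret* iff the same holds for $\sum_{t\le T}x_t(b)(u_t(b')-u_t(b))$, for all $b,b'$.

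The second property implies the first, and they coincide when $m=2$.

A game has $N\ge2$ players, finite action sets $A_n$ of size at least two, and payoffs $\pi_n$ on $A=\prod_nA_n$. We scale payoffs so that a player changes her own payoff by at most $1$ when she changes her action.

**Definition 2.2** A *mechanism* selects a fee schedule $f^t:A\to\mathbb R^N$ before each round $t$, as a possibly random function of the past. Its fees are bounded by a constant of its own choosing. It is *budget balanced* iff $\sum_nf^t_n(a)=0$ for all $t$ and $a$.

In round $t$, the players draw actions $a^t_n$ independently from their strategies $x_{n,t}$. Player $n$ then observes $u_{n,t}(b)=(\pi_n-f_n^t)(b,a^t_{-n})$ for every $b$. Let $\mu_T$ be the empirical distribution of $a^1,\dots,a^T$, with marginals $\mu_{n,T}$. By the strong law for bounded martingale differences, almost surely
$$\mu_T-\frac1T\sum_{t\le T}\bigotimes_nx_{n,t}\to0,\qquad \sum_{t\le T}\big(u_{n,t}(a_n^t)-\langle x_{n,t},u_{n,t}\rangle\big)=o(T).\tag{1}$$

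**Definition 2.3** A mechanism *guarantees* a property iff the property holds almost surely for every profile of no-regret algorithms. A distribution $\mu$ on $A$ is *enforceable* iff some mechanism guarantees $\mu_T\to\mu$.

In SFBP, $A_n=\{0,1\}$, attendance is $S=\sum_na_n$, and $\pi_n(a)=a_n(\alpha-\mathbf 1\{S>c\})$. Here $0<\alpha\le1$, and $c$ is an integer with $0<c<N$.

Finally, define the upper logarithmic average
$$\mathcal L[z_t]=\limsup_{T\to\infty}\frac1{\ln T}\sum_{t\le T}\frac{z_t}t .$$
It is subadditive, and $\mathcal L[z_t]^2\le\mathcal L[z_t^2]$ for $z_t\ge0$. We say $x_t\to q$ *in logarithmic density* iff $\mathcal L[\|x_t-q\|]=0$. Since $\sum_{t\le T}z_t/t=\bar z_T+\sum_{t<T}\bar z_t/(t+1)$, bounded sequences satisfy
$$\liminf\bar z_T\le\mathcal L[z_t]\le\limsup\bar z_T.\tag{2}$$

## 3. An Example: Exponential Weights

Some learners can be made to take turns. Under exponential weights, an agent attends with probability $1/(1+e^{-\eta_tD_t})$, where $D_t=\sum_{r<t}(u_r(1)-u_r(0))$. Let $\eta_t$ be constant, as in [5], or equal to $1/\sqrt t$.

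Cut time into blocks, the $k$th of length $2k^2$, and invite $c$ agents to each block in cyclic rotation. Set fees so that an invited agent has $u_t(1)-u_t(0)=1$ in the first half of the block and $-1$ in the second. Reverse the signs for the others.

Then $D_t$ has the desired sign inside each block and returns to zero at its end. Each agent disobeys in $O(k^{3/2})$ rounds of block $k$, in expectation. Hence all attendance rates tend to $c/N$, and the fraction of nights with attendance exactly $c$ tends to one.

Here the average strategy converges while the daily strategy swings between $0$ and $1$. The next algorithm cannot be manipulated in this way.

## 4. A Key Result

**Definition 4.1** An algorithm is *steady* iff there is a function $\varphi$, with $\varphi(\epsilon)\to\varphi(0)=0$ as $\epsilon\to0$, such that for every bounded payoff sequence and every mixed strategy $q$,
$$\limsup\|\bar x_t-q\|\le\epsilon\quad\Longrightarrow\quad\mathcal L[\|x_t-q\|]\le\varphi(\epsilon).$$

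In words, a nearly constant average forces nearly constant daily behavior. The function $\varphi$ may not depend on the size of the payoffs.

Put $L_t=\ln(t+15)$, $\sigma_t=\sqrt t\,L_t$, and $\delta_t=1/(tL_t\ln L_t)$. Then
$$\sum_t\sigma_t^{-2}<\infty,\qquad\sum_t\delta_t=\infty,\qquad\sum_{t\le T}\delta_tL_t=o(\ln T).$$

**Definition 4.2** The *quota algorithm* keeps a quota $w_t(b)$ and a lead $s_t(b)$ for each action. Initially $w_1(b)=1/L_1$, $s_1(b)=\sigma_1$, and $\bar x_0$ is uniform. It plays
$$x_t(b)\ \propto\ w_t(b)/s_t(b),$$
and updates
$$\begin{aligned}
w_{t+1}(b)&=\max\{w_t(b)-(\bar x_t(b)-\bar x_{t-1}(b))-\delta_t,\ 1/L_{t+1}\},\\
s_{t+1}(b)&=\max\{s_t(b)+\langle x_t,u_t\rangle-u_t(b),\ \sigma_{t+1}\}.
\end{aligned}$$

Thus an action is favored when the learner is barely ahead of it, and also when its frequency has been falling.

Let $J(x,y)=\mathrm{KL}(x\|y)+\mathrm{KL}(y\|x)=\langle x-y,\ln x-\ln y\rangle$. Define the *oscillation* of the averages by
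$$\Omega=\sum_b\limsup_t\bar x_t(b)-1.$$
It vanishes iff $\bar x_t$ converges.

**Theorem 4.3** *On every bounded payoff sequence, the quota algorithm satisfies*
$$\mathcal L[J(x_t,\bar x_t)]\le\Omega .$$
*Its regret is $O(\sqrt T\ln^3T)$, with a constant depending only on $m$ and the payoff bound.*

**Proof 4.4** All constants below depend only on $m$ and the payoff bound. Clearly $s_t(b)=O(t)$.

The quantity $\beta_t=w_{t+1}(b)+\bar x_t(b)$ obeys
$$\beta_t=\max\{\beta_{t-1}-\delta_t,\ \bar x_t(b)+1/L_{t+1}\}.$$
Hence $0<\beta_t\le2$. As $\sum\delta_t=\infty$, the second term attains the maximum infinitely often, and $\beta_t$ decreases in between. So $\limsup\beta_t\le\limsup\bar x_t(b)$. Summing over $b$ gives
$$\limsup\|w_t\|\le\Omega.\tag{3}$$

Consider the potential
$$\Psi(w,s)=\sum_bw(b)\Big(1+\ln\frac{s(b)}{w(b)}\Big).$$
With $Z=\sum_bw_t(b)/s_t(b)$, its derivatives at $(w_t,s_t)$ are
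$$\frac{\partial\Psi}{\partial s(b)}=Zx_t(b),\qquad\frac{\partial\Psi}{\partial w(b)}=\ln\frac{s_t(b)}{w_t(b)}=-\ln x_t(b)-\ln Z.$$
Split the update into a move that ignores the floors, followed by a lift to the floors. For $t$ beyond a constant $t_0\ge2$, we have $1/(2L_t)\le w(b)\le3\le\sigma_t/2\le s(b)$ throughout both steps.

Along the move, the second derivative of $\Psi$ is
$$-\sum_bw(b)\Big(\frac{\Delta w(b)}{w(b)}-\frac{\Delta s(b)}{s(b)}\Big)^2=O\big(L_t/t^2+\sigma_t^{-2}\big),$$
which is summable in $t$. The first-order effect of $\Delta s$ is $Z\sum_bx_t(b)(\langle x_t,u_t\rangle-u_t(b))=0$. The first-order effect of $\Delta w$ is
$$\langle\bar x_t-\bar x_{t-1},\ln x_t\rangle-O(\delta_tL_t),$$
because the coordinates of $\bar x_t-\bar x_{t-1}$ sum to zero. Now $\bar x_t-\bar x_{t-1}=(x_t-\bar x_t)/(t-1)$. By concavity of the entropy $H$,
$$\begin{aligned}
\langle\bar x_t-\bar x_{t-1},\ln x_t\rangle&=\frac{J(x_t,\bar x_t)}{t-1}+\langle\bar x_t-\bar x_{t-1},\ln\bar x_t\rangle\\
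&\ge\frac{J(x_t,\bar x_t)}t+H(\bar x_{t-1})-H(\bar x_t).
\end{aligned}$$

Lifting $w$ does not decrease $\Psi$, since $s\ge w$. If $s(b)$ is then lifted by $\xi_t(b)\ge0$, the potential gains at least $\xi_t(b)/(L_{t+1}\sigma_{t+1})$. Summing over $t_0\le t\le T$, the entropies telescope, and
$$\sum_t\frac{J(x_t,\bar x_t)}t+\sum_{t,b}\frac{\xi_t(b)}{L_{t+1}\sigma_{t+1}}\le\Psi(w_{T+1},s_{T+1})+o(\ln T)\le\|w_{T+1}\|\ln T+o(\ln T).$$

Both sums are nonnegative. The bound on the first, together with (3), proves the inequality. The bound on the second, together with $\|w_t\|\le2m$, gives $\sum_{t\le T}\xi_t(b)=O(\sqrt T\ln^3T)$. The regret against $b$ equals $s_1(b)-s_{T+1}(b)+\sum_{t\le T}\xi_t(b)$, so the second claim follows. □

**Corollary 4.5** *The quota algorithm is steady, with $\varphi(\epsilon)=\epsilon+\sqrt{m\epsilon}$.*

Indeed, $J(x,y)\ge\|x-y\|^2$ by Pinsker's inequality, and the hypothesis in Definition 4.1 gives $\Omega\le m\epsilon$.

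## 5. A Matching Lower Bound

We next show that the constant in Theorem 4.3 cannot be improved, and that the logarithmic average cannot be replaced by an ordinary one. Let $m=2$, and identify a strategy with the probability of action $1$.

**Theorem 5.1** *Fix any no-regret algorithm with two actions.*

*(a) For all $\omega,\gamma\in(0,1)$, some bounded payoff sequence yields $\Omega=\omega$ and $\mathcal L[J(x_t,\bar x_t)]\ge\gamma\Omega$.*

*(b) Some bounded payoff sequence yields $\bar x_t\to\frac12$ and $\limsup_T\frac1T\sum_{t\le T}|x_t-\frac12|\ge\frac18$.*

**Proof 5.2** Use payoffs $u_t(0)=0$ and $u_t(1)=d_t\in[-1,1]$. We may take the regret bound $R$ to be nondecreasing, with $R(t)\ge\sqrt t$. Then
$$G_t(y):=\sum_{r\le t}d_r(x_r-y)\ge-R(t)\qquad\text{for all }y\in[0,1].$$

Divide time into phases $(t_k,t_{k+1}]$ with targets $y_k\in[\frac12-\delta,\frac12+\delta]$, where $\delta<\frac12$. In phase $k$, start from $d=0$, and let $d_{t+1}$ be the projection of $d_t-(x_t-y_k)/\sqrt{t_{k+1}}$ onto $[-1,1]$. For $d^*=\pm1$, telescoping $(d_t-d^*)^2$ gives the usual gradient bound $\sum_{t_k<r\le t}(d_r-d^*)(x_r-y_k)\le\sqrt{t_{k+1}}$. So throughout the phase,
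$$G_t(y_k)\le G_{t_k}(y_k)+\sqrt{t_{k+1}}-\Big|\sum_{t_k<r\le t}(x_r-y_k)\Big|.$$
With $B_k=G_{t_k}(y_k)+2R(t_{k+1})$, it follows that
$$\Big|\sum_{t_k<r\le t}(x_r-y_k)\Big|\le B_k.\tag{4}$$

The function $G_{t_{k+1}}+R(t_{k+1})$ is affine, nonnegative on $[0,1]$, and at most $B_k$ at $y_k$. Therefore
$$B_{k+1}\le K_0B_k+2R(t_{k+2}),\qquad K_0=\frac{1+2\delta}{1-2\delta}.\tag{5}$$
When $y_{k+1}=y_k$, the factor $K_0$ can be replaced by $1$.

**Case 5.2.1** For (a), take $K>K_0$, $t_0=0$, $t_k=\lfloor K^k\rfloor$ for $k\ge1$, and $y_k=\frac12+(-1)^k\delta$. By (5), $B_k=o(t_k)$. By (4), $\bar x_t$ is within $o(1)$ of the running average of the targets. In the limit, that average sweeps back and forth between $\frac12-\epsilon$ and $\frac12+\epsilon$, where $\epsilon=\delta(K-1)/(K+1)$. Thus $\Omega=2\epsilon$.

The function $J(x,z)=(x-z)(\operatorname{logit}x-\operatorname{logit}z)$ is convex in $x$. Summing over phase $k$,
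$$\sum_t\frac{J(x_t,\bar x_t)}t\ge\sum_t\frac{J(y_k,\bar x_t)}t+\sum_t\frac{\partial_xJ(y_k,\bar x_t)}t(x_t-y_k).$$
The coefficients in the last sum have size and total variation $O(1/t_k)$. By (4) and summation by parts, that sum is $o(1)$.

In the first sum on the right, replace $\bar x_t$ by the average target, at a cost of $o(1)$. The result is a Riemann sum. In phases of either parity, it tends to
$$\int_{1/2-\epsilon}^{1/2+\epsilon}(\ln K_0-\operatorname{logit}z)\,dz=\Omega\ln K_0.$$
Hence $\mathcal L[J(x_t,\bar x_t)]\ge\Omega\ln K_0/\ln K$. Now choose $\kappa=(K-1)/(K+1)$ slightly above $\sqrt\omega$, and put $2\delta=\omega/\kappa$. Then $\Omega=\omega$, $K>K_0$, and $\ln K_0/\ln K\ge\gamma$.

**Case 5.2.2** For (b), use blocks $(2^i,2^{i+1}]$. An ordinary block is one phase with target $\frac12$. Along a run of ordinary blocks, (5) gives $B_k/2^i\to0$.

The $j$th special block is cut into $2^j$ equal phases, with targets alternating between $\frac14$ and $\frac34$. Entering, crossing, and leaving it takes $2^j+1$ applications of (5). So we can postpone it until the bounds $B_k$ of its phases, and of the next phase, sum to at most $2^i/j$.

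The errors (4) in block $i$ then total $o(2^i)$. The average target tends to $\frac12$, and so does $\bar x_t$. Yet a special block contributes at least $2^i/4-o(2^i)$ to $\sum_t|x_t-\frac12|$. □

## 6. A Negative Result

We now show that steady learners cannot be held to any correlated outcome. So that this also covers players whose play approaches the set of correlated equilibria, we first construct a steady algorithm with no internal regret. It uses the stationary-distribution device of Foster and Vohra [6].

**Lemma 6.1** *For every $m$, there is a steady algorithm with internal regret $O(\sqrt T\ln^2T)$ on bounded payoff sequences.*

**Proof 6.2** For each ordered pair $e=(b,b')$ of distinct actions, let $s_1(e)=\sigma_1$ and
$$s_{t+1}(e)=\max\{s_t(e)+x_t(b)(u_t(b)-u_t(b')),\ \sigma_{t+1}\}.$$
Write $\xi_t(e)$ for the lift to the floor, and $z_t(e)=\ln s_t(e)$. For $1\le r\le t$, define
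$$\gamma_{t,r}=\frac{\sqrt{t-r+1}-\sqrt{t-r}}{\sqrt t},\qquad\psi_{t,e}(z)=z+\frac12\sum_{r\le t}\gamma_{t,r}\exp\big(-(z-z_r(e))^2\big).$$
The weights $\gamma_{t,r}$ sum to one over $r$ and decrease in $t$. Also $\frac12\le\psi'_{t,e}\le\frac32$ and $|\psi''_{t,e}|\le1$. Let $x_t$ be the stationary distribution of the continuous-time chain with rates
$$Q_t(e)=\psi'_{t,e}(z_t(e))/s_t(e).$$

Put $\Psi_t=\sum_e\psi_{t,e}(z_t(e))$, so that $0\le\Psi_t\le m^2\ln t+O(1)$. First update the leads with $\psi_t$ held fixed, taking $t$ large. The first-order effect of the move is
$$\sum_{(b,b')}x_t(b)Q_t(b,b')(u_t(b)-u_t(b'))=0,$$
by stationarity. The second-order error is $O(\sigma_t^{-2})$, and the lifts gain at least $\sum_e\xi_t(e)/(2\sigma_{t+1})$.

Next update the functions. Replacing $\psi_{t-1}$ by $\psi_t$ at the point $z_t$ gains exactly
$$g_t=\frac12\sum_{r<t}(\gamma_{t-1,r}-\gamma_{t,r})D_{t,r}\ge0,\qquad D_{t,r}=\sum_e\Big(1-\exp\big(-(z_t(e)-z_r(e))^2\big)\Big).$$
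Consequently
$$\sum_{t\le T}g_t+\sum_{t\le T}\sum_e\frac{\xi_t(e)}{2\sigma_{t+1}}\le m^2\ln T+O(1).\tag{6}$$
The regret bound follows as in Proof 4.4.

For steadiness, fix $h\in(0,\frac12]$, and let $I_t$ consist of the $\lfloor ht\rfloor$ rounds before $t$. For $r\in I_t$ and $k=t-r$,
$$\gamma_{t-1,r}-\gamma_{t,r}\ge\frac{2\sqrt k-\sqrt{k-1}-\sqrt{k+1}}{\sqrt t}\ge\frac1{4k^{3/2}\sqrt t}\ge\frac1{4h^{3/2}t^2}.$$
Thus (6) gives $\mathcal L[\operatorname{avg}_{r\in I_t}D_{t,r}]\le8m^2\sqrt h$.

The weight vectors $\gamma_{t,\cdot}$ and $\gamma_{r,\cdot}$, padded with zeros, differ in norm by $2\sqrt{k/t}\le2\sqrt h$. Hence
$$|\ln Q_t(e)-\ln Q_r(e)|=O\big(|z_t(e)-z_r(e)|+\sqrt h\big).$$
By the Markov chain tree theorem, each stationary probability is a ratio of homogeneous polynomials in the rates, of degree $m-1$ and with nonnegative coefficients. Its logarithm is therefore Lipschitz in $\ln Q$. Since $\min\{1,z^2\}\le2(1-e^{-z^2})$, we get
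$$\|x_t-x_r\|^2\le C(D_{t,r}+h).$$
It follows that $\mathcal L[\|x_t-\operatorname{avg}_{r\in I_t}x_r\|]\le C'h^{1/4}$, where $C$ and $C'$ depend only on $m$.

If $\limsup\|\bar x_t-q\|\le\epsilon$, then $\limsup\|\operatorname{avg}_{r\in I_t}x_r-q\|\le2\epsilon/h$. So we may take $\varphi(\epsilon)=\inf_h(C'h^{1/4}+2\epsilon/h)$. □

**Theorem 6.3** *Suppose all players use steady algorithms, and let $\varphi$ be the maximum of their functions in Definition 4.1. In every game and under every mechanism, the following holds almost surely, for all strategies $q_n$ and all $\epsilon\ge0$. If $\limsup\|\mu_{n,T}-q_n\|\le\epsilon$ for every $n$, then*
$$\liminf_T\Big\|\mu_T-\bigotimes_nq_n\Big\|\le N\varphi(\epsilon).$$
*In particular, if $\mu$ is not a product distribution, there is an $\epsilon>0$, independent of the mechanism, such that $\limsup\|\mu_T-\mu\|>\epsilon$ almost surely.*

**Proof 6.4** Work on the event (1). There $\limsup\|\bar x_{n,T}-q_n\|\le\epsilon$, so $z_t=\sum_n\|x_{n,t}-q_n\|$ satisfies $\mathcal L[z_t]\le N\varphi(\epsilon)$. Since $\|\bigotimes_nx_{n,t}-\bigotimes_nq_n\|\le z_t$, the first claim follows from (1) and (2).

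For the second, let $q_n$ be the marginals of $\mu$. If $\limsup\|\mu_T-\mu\|\le\epsilon$, the first claim gives $\|\mu-\bigotimes_nq_n\|\le\epsilon+N\varphi(\epsilon)$. This fails for small $\epsilon$. □

**Corollary 6.5** *Suppose steady no-regret learners play a finite game without fees. Almost surely, if every $\mu_{n,T}$ converges to some $q_n$, then $(q_n)$ is a Nash equilibrium, and $x_{n,t}\to q_n$ in logarithmic density.*

Indeed, a subsequence of $\mu_T$ tends to $\bigotimes_nq_n$, and along it the no-regret inequalities become the Nash inequalities. The last assertion is steadiness with $\epsilon=0$.

## 7. A Positive Result

Every product distribution, on the other hand, can be enforced. The designer bets against departures from the target and adjusts the bets by gradient ascent. Gradient-based payments appear in [14]. Designing taxes by comparison with an independent random deviation is in the spirit of Paccagnan and Gairing [11].

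**Theorem 7.1** *For every product distribution $p=\bigotimes_np_n$, some budget-balanced mechanism guarantees $\mu_T\to p$. Given the normalization in Section 2, it needs no knowledge of the payoffs.*

**Proof 7.2** Let $E_n$ average a function on $A$ over $a_n\sim p_n$. These operators are commuting projections. Given $W:A\to\mathbb R$, put
$$F_n=(I-E_n)E_{n+1}\cdots E_NW,\qquad F_*=(I-\tfrac12E_1)F_N.$$
Each player $n<N$ pays $F_n$ to player $n+1$, and player $N$ pays $F_*$ to player $1$. The resulting net fees $f_n$ sum to zero.

Let $\lambda_N=2$, and $\lambda_n=1$ for $n<N$. The function $F_n$ depends only on $a_1,\dots,a_n$. Also $E_nF_n=0$, $E_NF_*=0$, and $(I+E_1)(I-\frac12E_1)=I$. Therefore
$$\sum_n\lambda_n(I-E_n)f_n=\sum_{n<N}F_n+(I+E_1)F_*=\sum_{n\le N}F_n=W-\langle W,p\rangle.\tag{7}$$

In round $t$, use the fees generated by $W_t$. Here $W_1=0$, and $W_{t+1}$ is the Euclidean projection of $W_t+(\mathbf 1_{a^t}-p)/\sqrt t$ onto the cube $[-N-2,N+2]^A$. These fees are bounded. Zinkevich's bound for projected gradient ascent [15] gives, uniformly over $W$ in the cube,
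$$\sum_{t\le T}\langle W-W_t,\mathbf 1_{a^t}-p\rangle\le O(\sqrt T).\tag{8}$$

The realized regret of player $n$ against $p_n$ is $r_n=\sum_{t\le T}[(I-E_n)(f^t_n-\pi_n)](a^t)$. By (1), $r_n\le o(T)$ almost surely. Put $g=\sum_n\lambda_n(I-E_n)\pi_n$, so that $|g|\le N+1$ and $\langle g,p\rangle=0$. Apply (7), and then (8) with $W=g+\operatorname{sign}(\mu_T-p)$:
$$o(T)\ge\sum_n\lambda_nr_n=\sum_{t\le T}\langle W_t-g,\mathbf 1_{a^t}-p\rangle\ge T\|\mu_T-p\|-O(\sqrt T).\qquad\square$$

Together with Lemma 6.1 and Theorem 6.3, this gives the characterization.

**Corollary 7.3** *In a finite game, a distribution is enforceable iff it is a product distribution. The answer is the same if the mechanism need only handle algorithms with no internal regret. It is also the same if, for each $\epsilon>0$, a different mechanism may be used to guarantee $\limsup\|\mu_T-\mu\|\le\epsilon$.*

**Remark 7.4** The mechanism may refund in round $t+1$ the amount $f^t_n(a^t)$ specified above. The refund does not depend on current actions, so the proof is unchanged. Every player's cumulative net payment then stays bounded.

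## 8. An Optimal Fair Mechanism

We return to SFBP. Total payoff, excluding fees, is at most $\alpha c$. The nightly *loss* relative to this optimum is
$$\ell(S)=\begin{cases}\alpha(c-S)&\text{if }S\le c,\\ \alpha c+(1-\alpha)S&\text{if }S>c.\end{cases}$$
On a crowded night, the loss lies between $c$ and $N$. The *long-run loss* is $\limsup_T\frac1T\sum_{t\le T}\ell(S_t)$. Call a mechanism *fair* iff it guarantees that all attendance frequencies converge to a common limit.

For $x\in[0,1]^N$, let $\ell(x)$ be the expected loss when the agents attend independently with probabilities $x_n$. Put
$$v(x)=\sum_nx_n(1-x_n),\qquad\Lambda=\min_{p\in[0,1]}\ell(p,\dots,p).$$
In asymptotic statements, $\alpha$ and $\rho\in(0,1)$ are fixed, $c=\lfloor\rho N\rfloor$, and $N\to\infty$.

**Lemma 8.1** *Fix $\eta>0$. The following hold uniformly in $x$, for large $N$.*

*(i) If $|\sum_nx_n-c|\ge\eta N$, then $\ell(x)$ is at least a positive constant times $N$.*

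*(ii) If $v(x)\ge\eta N$, then $\ell(x)\ge(1-o(1))\,\alpha\sqrt{v(x)\ln N}$.*

**Proof 8.2** We have $\ell(x)\ge\max\{\alpha(c-\mathbb ES),\ c\Pr[S>c]\}$. Part (i) follows by Chebyshev's inequality.

For (ii), fix $\zeta\in(0,1)$. If $c-\mathbb ES\ge\zeta\sqrt{v\ln N}$, then $\ell(x)\ge\zeta\alpha\sqrt{v\ln N}$. Otherwise we use the Berry–Esseen theorem, by which the distribution function of $(S-\mathbb ES)/\sqrt v$ is uniformly within $O(v^{-1/2})$ of the standard normal one. It gives
$$\Pr[S>c]\ge N^{-\zeta^2/2-o(1)}-O(N^{-1/2}),$$
so $c\Pr[S>c]$ is of larger order than $\sqrt{N\ln N}$. Let $\zeta\to1$. □

**Theorem 8.3** *In SFBP, the following hold.*

*(a) For every $N$ and $c$, the least long-run loss that a fair mechanism can guarantee is exactly $\Lambda$. A budget-balanced mechanism attains it.*

*(b) As $N\to\infty$, $\Lambda=(1+o(1))\,\alpha\sqrt{\rho(1-\rho)N\ln N}$.*

*(c) For each $\theta\in(0,\rho)$ there is a $\kappa>0$ with the following property for all large $N$. If a mechanism guarantees every agent a lower limiting attendance frequency of at least $\theta$, then it cannot guarantee a long-run loss below $\kappa\sqrt{N\ln N}$.*

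**Proof 8.4** (a) Theorem 7.1, applied to the minimizing symmetric profile, gives a fair mechanism with loss $\Lambda$. Conversely, run any fair mechanism against quota learners, and let $p$ be the common limiting frequency. By Theorem 6.3, a subsequence of $\mu_T$ tends to the product distribution with all marginals $p$. The long-run loss is thus at least $\ell(p,\dots,p)\ge\Lambda$.

(b) Choose $p$ with $c-Np=\sqrt{\rho(1-\rho)N\ln N}$. Then $(c-Np)^2/v=\ln N+o(1)$, so Berry–Esseen gives $\Pr[S>c]=O(N^{-1/2})$. Hence
$$\Lambda\le\alpha(c-Np+\sqrt v)+N\Pr[S>c]=\alpha\sqrt{\rho(1-\rho)N\ln N}+O(\sqrt N).$$
By Lemma 8.1(i), the minimizing $p$ therefore tends to $\rho$. Lemma 8.1(ii) supplies the matching lower bound.

(c) Let everyone use the quota algorithm. Almost surely, $\bar x_{n,t}\ge\theta/2$ for all $n$ and all large $t$. For such $t$,
$$J(x_{n,t},\bar x_{n,t})\ge\mathrm{KL}(\bar x_{n,t}\|x_{n,t})\ge\frac\theta2\ln\frac1{x_{n,t}}-\ln2.$$
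With two actions, $\Omega\le1$. So Theorem 4.3 shows that $Y_t=\frac1N\sum_n\ln(1/x_{n,t})$ satisfies $\mathcal L[Y_t]\le4/\theta$. By Markov's inequality, $\mathcal L[\mathbf 1\{Y_t>8/\theta\}]\le\frac12$.

Consider a round with $Y_t\le8/\theta$, and let $x$ be its strategy profile. Put $\eta=(1-\rho)/4$ and $\tau=\exp(-8/(\theta\eta))$. At most $\eta N$ agents have $x_n<\tau$. If $\sum_nx_n\ge c+\eta N$, then Lemma 8.1(i) applies. Otherwise $\sum_n(1-x_n)\ge3\eta N$, so
$$v(x)\ge\tau\sum_{n:\,x_n\ge\tau}(1-x_n)\ge2\tau\eta N,$$
and Lemma 8.1(ii) applies. In both cases $\ell(x)\ge2\kappa\sqrt{N\ln N}$, for some $\kappa=\kappa(\alpha,\rho,\theta)>0$.

The upper logarithmic average of the expected losses is therefore at least $\kappa\sqrt{N\ln N}$. By (1) and (2), so is the long-run loss. □

The order in (c) is attained by the mechanism in (a), whose attendance rate tends to $\rho>\theta$. In contrast, Theorem 7.1 enforces zero loss if the same $c$ agents may attend forever.

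## 9. Conclusion

We asked what bounded fees can guarantee over an infinite horizon when agents are known only to have no regret. They can enforce every independent pattern of play, and no correlated one. In SFBP, fairness and full efficiency therefore cannot be guaranteed together. The optimal fair mechanism does approach full efficiency in large populations, as the simulations in [5] suggested fees might, and its relative loss is asymptotic to $\sqrt{(1-\rho)\ln N/(\rho N)}$.

These are worst-case statements over learning algorithms, and our optimal mechanism uses personalized, history-dependent fees. Agents can be made to take turns if the designer may assume more about them, for example that they use exponential weights or that they learn separately for each signal.
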